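# Minimax Rates for Learning a Radial Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive choices of the regularization parameter attain the learning rate $n^{-2r/(2r+b)}$, where $r$ measures the regularity of the target and $b$ the capacity of the kernel. They require the kernel to be known. We determine what remains possible when it is only known to be radial, that is, an arbitrary mixture of Gaussians. In every dimension and for every distribution with bounded outputs, one estimator matches the error bound of regularized least squares with the best radial kernel and the best parameter, up to logarithmic factors and an additive term $n^{-2/3}$. The exponent $2/3$ is sharp. Up to logarithms, the minimax rate is the classical one with $r$ replaced by $\min\{r,(1+b)/2\}$, and it is attained adaptively by convex programming. The upper bounds rest on a property of Gram matrices: every finite set of points carries one orthonormal basis that is nearly as good as the eigenbasis for all radial kernels at once. We also show that selecting the kernel by minimizing the regularization functional can give an error of order $n^{-1/2}$, for every value of the parameter, where our estimator has error of order $1/n$ up to logarithms.

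## 1. Introduction

A kernel method depends on two choices, a regularization parameter and a kernel. The first is well understood. If the target satisfies a source condition of order $r\ge 1/2$ and the effective dimension grows like $\lambda^{-b}$, then balancing sample and approximation errors gives the minimax rate $n^{-2r/(2r+b)}$ [5, 7]. De Vito, Pereverzyev and Rosasco [11] showed that the balancing principle attains this rate for $b=1$ without knowledge of $r$. Later work covers unknown capacity, by Lepskii's method [4] or by hold-out [8].

Both exponents, however, describe the problem relative to a kernel, and assuming that the right kernel is known is itself prior knowledge. The last section of [11] proposes to remove it by combining the balancing principle with the kernel selection criterion of Micchelli and Pontil [16] through a fixed point. Neither the existence of that point nor its error is analyzed there. The underlying question is whether one can learn as fast as with the best kernel of a large family.

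For finitely many kernels, hold-out and aggregation give a positive answer (see [3] for a sharp result with fixed design). The width of a single Gaussian can also be tuned [12, 18]. Infinite-dimensional convex families are harder. Their main example is the set of all radial kernels. The general bounds for such families [17, 20, 24, 25] do not exploit source conditions with $r>1/2$. Fast rates for multiple kernel learning [15, 21] concern finite dictionaries under incoherence conditions, which Gaussians of nearby widths do not satisfy. To our knowledge, the minimax rate for an unknown radial kernel has not been determined.

In this paper we show that, up to logarithms and for $2r+b\ge1$, this rate is
$$n^{-\frac{2s}{2s+b}},\qquad s=\min\Big\{r,\frac{1+b}{2}\Big\}.$$
Thus ignorance of the kernel costs only logarithms up to the regularity $(1+b)/2$, and no algorithm can use regularity beyond it. In the capacity independent setting of [11] the threshold is $r=1$. The familiar saturation point of Tikhonov regularization then becomes a limit for every method. The upper bounds come from oracle inequalities that assume nothing about the marginal distribution, the dimension or the regularity of the target.

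The main tool is a basis that depends only on the inputs and serves all radial kernels simultaneously, although their Gram matrices need not commute. Its construction starts from a log-determinant analogue of the entropy gain inequality for quantum channels [6], and its conclusion resembles a noncommutative maximal inequality [23]. The statistical step uses three known devices: randomized rounding of a penalty [2], the slow rate of the Lasso after a projection [10], and inclusion of the test point in the design [13].

Section 2 describes the setting and the problem. Section 3 presents the estimators and discusses the results informally. Section 4 contains the statements and proofs. Section 5 returns to the fixed point scheme of [11].

## 2. Regularized Learning and Adaptive Kernel Choice

We first fix the notation and recall the benchmark for a known kernel. We then introduce the families of kernels to be learned.

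### 2.1. Background and Notation

**Data Model.** The sample $\mathbf z$ consists of $n\ge2$ independent pairs drawn from an unknown distribution $\rho$ on $X\times[-1,1]$. We write $f_\rho$ for the regression function, $\rho_X$ for the marginal and $\|\cdot\|_\rho$ for the norm of $L^2(X,\rho_X)$.

**Hypotheses Spaces.** All kernels are real, measurable and positive semidefinite, with $K(x,x)\le1$ and a separable reproducing kernel Hilbert space $\mathcal H_K$ [1]. The integral operator of $K$ on $L^2(X,\rho_X)$ is $L_K$. The effective dimension is $\mathcal N_K(\lambda)=\operatorname{tr}L_K(L_K+\lambda)^{-1}$.

**Performance Measure.** We use the square loss, so the excess risk of $f$ is $\|f-f_\rho\|_\rho^2$. The usual benchmark for regularized least squares is the sum of the approximation error and the sample error,
$$\mathcal A_K(\lambda)=\|\lambda(L_K+\lambda)^{-1}f_\rho\|_\rho^2,\qquad \mathcal S_K(\lambda)=\frac{1+\mathcal N_K(\lambda)}{n}.\tag{1}$$

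We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell_1$ norm of a vector. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_1$ the trace norm and $\circ$ the entrywise product. Unless stated otherwise, $C$ denotes a universal constant whose value may change.

### 2.2. Algorithms Depending on an Unknown Kernel

Our upper bounds use a single property of Gaussians: narrowing the kernel amounts to multiplying it by the square of another kernel.

**Assumption 1.** *The set $\mathbb K$ consists of the mixtures $\int K_t\,d\theta(t)$, with $\theta$ a probability measure, of a jointly measurable family $(K_t)_{t\in T}$, $T\subset\mathbb R$. For $s<t$,*
$$K_t(x,x')=K_s(x,x')\,\Gamma_{s,t}(x,x')^2,\tag{2}$$
*where $\Gamma_{s,t}$ is positive semidefinite and $\Gamma_{s,t}(x,x)=1$.*

We call such a family $(K_t)$ a *chain*.

**Example 1** (Radial Kernels). The Gaussians $K_t(x,x')=e^{-t|x-x'|^2}$, $t\ge0$, form a chain with $\Gamma_{s,t}=K_{(t-s)/2}$. By Schoenberg's theorem [19], their mixtures are exactly the normalized continuous radial kernels that are positive semidefinite in every dimension. We simply call them radial. They include the Matérn, Laplace and inverse multiquadric kernels of all widths and orders.

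**Example 2** (Nested Variables and Partitions). The kernels $\exp(-\sum_{j\le t}(x_j-x_j')^2)$, $t=1,2,\dots$, form a chain. So do the kernels indicating that $x$ and $x'$ share a cell in the $t$-th of a sequence of successively finer finite partitions.

Fix $R>0$ and $D\ge2$. For $r>0$ and $0<b\le1$, let $\mathcal P(r,b)$ be the set of distributions such that, for *some* $K\in\mathbb K$,
$$f_\rho=L_K^ru,\quad \|u\|_\rho\le R,\qquad \mathcal N_K(\lambda)\le D\lambda^{-b}\quad(0<\lambda\le1).\tag{3}$$
For $b=1$ the last condition always holds. We seek the minimax rate over $\mathcal P(r,b)$, and an estimator that attains it knowing none of $K,r,b,R,D$.

**Remark 1** (Logarithms). Our upper and lower bounds agree in the power of $n$. We have not optimized the powers of $\log n$ or the numerical constants.

## 3. Adaptive Learning of the Kernel

In this section we describe the results informally. We begin with a statement about Gram matrices, which involves neither outputs nor probability.

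### 3.1. One Basis for All Kernels

Fix points $x_1,\dots,x_N$, $N\ge2$, and let $\widehat K=(K(x_i,x_j)/N)_{i,j}$. For a positive semidefinite matrix $B$ put
$$d_B(\lambda)=\log\det(I+B/\lambda).$$

On these points a chain can be replaced by a finite one. Since $0\le\Gamma_{s,t}^2\le1$, the function $\sigma(t)=\sum_{i,j}|K_t(x_i,x_j)|\in[0,N^2]$ is nonincreasing, and
$$\sum_{i,j}|K_s(x_i,x_j)-K_t(x_i,x_j)|=|\sigma(s)-\sigma(t)|.$$
Choose one $t$ for each value taken by $\lfloor\sigma\rfloor$. Let $G_1,\dots,G_M$, $M\le N^2+1$, be the corresponding matrices $\widehat K_t$, in increasing order of $t$. The trace norm is at most the sum of the absolute values of the entries. Hence every $K\in\mathbb K$ has a convex combination
$$B=\sum_{t=1}^M\theta_tG_t\quad\text{with}\quad\|B-\widehat K\|_1\le1/N.\tag{4}$$

Given an orthonormal basis $e_1,\dots,e_N$, let $P_k$ be the projection onto $V_k=\operatorname{span}(e_1,\dots,e_k)$, and let $Q_k=I-P_k$. We set $Q_k=0$ for $k\ge N$. Theorem 1 constructs a basis such that, for all $K\in\mathbb K$ and $\lambda\ge1/N$,
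$$\|Q_k\widehat KQ_k\|\le2\lambda\quad\text{whenever}\quad k\ge C(\log N)^5\,(1+d_{\widehat K}(\lambda)).\tag{5}$$
The eigenbasis of $\widehat K$ satisfies (5), for that one kernel, without the logarithms.

### 3.2. Adaptive Learning for the Expected Risk

To predict at a point $x$, list $x$ and the $n$ training inputs in uniformly random order as $x_1,\dots,x_N$, where $N=n+1$. Compute the matrices $G_t$ and the basis for these points. Draw independent fair bits $\delta_i\in\{0,1\}$, except that $\delta_i=0$ at the position of $x$.

For each $k\le N$ we use a list of *dictionaries*, which are finite sets of unit vectors. A *candidate* consists of $k$, a dictionary $\mathcal D$ from the $k$-th list, and coefficients $a,c$ with $|a_i|\le N$. Its vector and its complexity are
$$g=\sum_{i\le k}a_ie_i+\sum_{\varphi\in\mathcal D}c_\varphi\varphi,\qquad J(g)=10\,(k+|c|_1)\log N.$$
Let $\hat g$ minimize
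$$\sum_{i}\delta_i(y_i-g_i)^2+8J(g)\tag{6}$$
over all candidates. The prediction $f_{\mathbf z}(x)$ is the coordinate of $\hat g$ at the position of $x$, truncated to $[-1,1]$. We consider two choices of lists.

- **The full estimator** has one dictionary for each $u=\sum_{i\le k}u_ie_i$ with integers $|u_i|\le2N^2$. It consists of the nonzero vectors $Q_kG_tu$, $t\le M$, normalized.
- **The convex estimator** has one dictionary for each $k$. It is the union over $t\le M$ of the orthonormal systems obtained by Gram–Schmidt from $Q_kG_te_1,\dots,Q_kG_te_N$.

We will prove that, for every $\rho$, the full estimator satisfies
$$\mathbb E\|f_{\mathbf z}-f_\rho\|_\rho^2\le C\inf_{K,\lambda}\Big\{\mathcal A_K(\lambda)+(\log n)^7\mathcal S_K(\lambda)\Big\}+C\Big(\frac{\log^2n}{n}\Big)^{2/3}.\tag{7}$$
The convex estimator satisfies
$$\mathbb E\|f_{\mathbf z}-f_\rho\|_\rho^2\le C\inf_{K,\lambda}\Big\{\mathcal A_K(\lambda)+(\log n)^7\Big(\mathcal S_K(\lambda)+\sup_{\lambda\le\nu\le2}\sqrt{\tfrac{\lambda}{\nu}\,\mathcal S_K(\nu)\mathcal A_K(\nu)}\Big)\Big\}.\tag{8}$$
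Both infima are over $K\in\mathbb K$ and $1/n\le\lambda\le1$.

The threshold can be read from (8). For $r\le1$, condition (3) bounds $\mathcal S_K(\nu)\mathcal A_K(\nu)/\nu$ by a multiple of $\nu^{2r-b-1}/n$. If $2r\le1+b$, this is largest at $\nu=\lambda$, and the extra term is absorbed by the bounds on the other two.

The matching obstruction is that the kernel can encode the target. For a suitable marginal on the line, *every* positive, strictly decreasing function on its support is an eigenfunction, with eigenvalue at least $1/3$, of some radial kernel. Such a function satisfies source conditions of all orders, but estimating it is a monotone regression problem.

**Example 3** (Capacity Independent Rates). Let $b=1$ and let the kernel be radial and unknown. Up to logarithms, the convex estimator attains $n^{-2r/(2r+1)}$ for all $0<r\le1$. This includes the whole range obtained in [11] for regularized least squares with a known kernel. For $r>1$ the minimax rate stays at $n^{-2/3}$.

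**Remark 2** (Computation). Given the $G_t$, which for Gaussians can be located by bisection, the basis requires polynomially many eigendecompositions. The convex estimator then solves $N$ Lasso problems of polynomial size. This work is repeated for each query point. We do not know a polynomial time implementation of the full estimator. Both estimators are randomized, and by Jensen's inequality averaging over the randomization preserves the bounds.

## 4. Mathematical Results

We first construct the basis, then bound the expected risk, and finally prove the lower bounds. Assumption 1 is in force in the first two subsections.

### 4.1. Results for Gram Matrices

A correlation matrix is a positive semidefinite matrix with unit diagonal. We use the Schur product theorem and Oppenheim's inequality [14]. The latter gives $\det(\Gamma\circ H)\ge\det H$ for every correlation matrix $\Gamma$ and every $H\succeq0$.

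The first lemma says that the matrices of a chain can only move by increasing their determinant.

**Lemma 1.** *Let $\mu>0$, $H_t=I+G_t/\mu$ and $d_t=\log\det H_t$. For $s<t$, the eigenvalues $\xi_i$ of $H_t^{-1/2}H_sH_t^{-1/2}$ satisfy*
$$\sum_{i=1}^N(\xi_i-1-\log\xi_i)\le d_t-d_s.\tag{9}$$
*In particular, $d_t$ is nondecreasing in $t$.*

*Proof.* By (2) there is a correlation matrix $\Gamma$ such that $H_t=\Gamma\circ F$, where $F=\Gamma\circ H_s\succeq I$. The Schur product theorem gives
$$\begin{pmatrix}\Gamma\circ F&I\\ I&\Gamma\circ F^{-1}\end{pmatrix}=\begin{pmatrix}\Gamma&\Gamma\\ \Gamma&\Gamma\end{pmatrix}\circ\begin{pmatrix}F&I\\ I&F^{-1}\end{pmatrix}\succeq0 .$$
Taking the Schur complement yields $H_t^{-1}\preceq\Gamma\circ F^{-1}$, a case of Choi's inequality [9]. Therefore
$$\sum_i\xi_i=\operatorname{tr}(H_t^{-1}H_s)\le\operatorname{tr}\big((\Gamma\circ F^{-1})H_s\big)=\operatorname{tr}\big(F^{-1}(\Gamma\circ H_s)\big)=N.$$
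Since $-\sum_i\log\xi_i=d_t-d_s$, we obtain (9). Each term on its left is nonnegative. □

**Proposition 1.** *Let $\mu>0$ and $m=2^L$ with $L\ge1$ an integer. There is a subspace $V(\mu,m)$ of dimension at most $9mL^3$ such that*
$$z^\top G_tz\le30\mu|z|^2$$
*for all $z\perp V(\mu,m)$ and all $t$ with $d_{G_t}(\mu)\le m$.*

*Proof.* Keep the notation of Lemma 1 and let $\mathcal I=\{t:d_t\le m\}$, which we may assume nonempty. For $\ell=0,\dots,L$, partition $[0,m]$ dyadically into $2^\ell$ intervals of length $2^{L-\ell}$. For $t\in\mathcal I$, let $\pi_\ell(t)$ be the largest $t'\in\mathcal I$ such that $d_{t'}$ lies in the same interval as $d_t$. Then
$$t\le\pi_L(t)\le\dots\le\pi_0(t)=\max\mathcal I.$$

For $\ell\ge1$, the pair $(s,s')=(\pi_\ell(t),\pi_{\ell-1}(t))$ takes at most $2^\ell$ values, and $d_{s'}-d_s\le2^{L-\ell+1}$. If $\xi\ge1+1/L$, then $\xi-1-\log\xi\ge1/(4L^2)$. By (9), at most $8L^22^{L-\ell}$ eigenvalues of $H_{s'}^{-1/2}H_sH_{s'}^{-1/2}$ exceed $1+1/L$. Collect the vectors $H_{s'}^{1/2}w$, where $w$ runs over orthonormal eigenvectors for these eigenvalues. Every $z$ orthogonal to them satisfies
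$$z^\top H_sz\le(1+1/L)\,z^\top H_{s'}z.$$
Over all levels and pairs we collect at most $8mL^3$ vectors. Add the eigenvectors of $H_{\max\mathcal I}$ with eigenvalue larger than $e$, of which there are at most $m$. Let $V(\mu,m)$ be the span of all these vectors.

Since $d_{\pi_L(t)}-d_t\le1$, inequality (9) also gives $H_t\preceq4H_{\pi_L(t)}$. Hence, for $z\perp V(\mu,m)$,
$$z^\top H_tz\le4(1+1/L)^L\,z^\top H_{\max\mathcal I}\,z\le4e^2|z|^2\le30|z|^2.\qquad\square$$

We now pass from the members of the chain to their mixtures.

**Theorem 1.** *There are a universal constant $C_0$ and an orthonormal basis, depending only on $G_1,\dots,G_M$, with the following property. For every convex combination $B=\sum_t\theta_tG_t$, every $\lambda\ge1/N$ and every $k\ge C_0(\log N)^5(1+d_B(\lambda))$,*
$$\|Q_kBQ_k\|\le\sum_t\theta_t\|Q_kG_tQ_k\|\le\lambda.\tag{10}$$

*Proof.* Let $a=C_1\log N$, with $C_1$ so large that $60(1+\log(aN))\le a$ for all $N\ge2$. For $m=2,4,8,\dots$ with $m\le N$, let $W_m$ be the sum of the spaces $V(\mu,m)$ over all $\mu=2^{-j}\in[1/(aN),1]$. Then
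$$\dim(W_2+W_4+\dots+W_m)\le Cm(\log N)^4.$$
Choose a basis whose initial segments span these increasing sums.

Fix $B$ and $\lambda$. Since $\|G_t\|\le1$, we may assume $\lambda\le1$. Put $\mu_0=\lambda/a$. The inequality $\log(1+ax)\le a\log(1+x)$ gives $d_B(\mu_0)\le a\,d_B(\lambda)$. So there is a power of two $m\ge2$ with
$$d_B(\mu_0)\le m\le2a(1+d_B(\lambda)).$$
For $C_0$ large, the condition on $k$ implies either $k\ge N$, in which case there is nothing to prove, or $m\le N$ and $W_m\subset V_k$.

Let $\theta_t>0$ and $w_t=\sum_{s\ge t}\theta_s$. By (2), there is a correlation matrix $\Gamma$ such that
$$B\succeq\sum_{s\ge t}\theta_sG_s=w_t\,\Gamma\circ G_t.$$
Oppenheim's inequality gives
$$d_{G_t}(\mu_0/w_t)\le\log\det\big(\Gamma\circ(I+w_tG_t/\mu_0)\big)\le d_B(\mu_0)\le m.$$
If $\mu_0/w_t\le1$, apply Proposition 1 with the dyadic $\mu\in[\mu_0/w_t,2\mu_0/w_t)$. Otherwise use $\|G_t\|\le1$. In both cases $\|Q_kG_tQ_k\|\le60\min\{1,\mu_0/w_t\}$.

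The intervals $(w_t-\theta_t,w_t]$ partition $(0,1]$. Consequently,
$$\sum_t\theta_t\|Q_kG_tQ_k\|\le60\int_0^1\min\{1,\mu_0/w\}\,dw=60\mu_0\big(1+\log(1/\mu_0)\big)\le\lambda.\qquad\square$$

For positive trace class operators $U,U'$, concavity gives
$$\log\det(I+U)\le\log\det(I+U')+\operatorname{tr}\big((I+U')^{-1}(U-U')\big).\tag{11}$$
Hence the matrix $B$ in (4) satisfies $d_B(\lambda)\le d_{\widehat K}(\lambda)+1$ for $\lambda\ge1/N$, and (5) follows from Theorem 1.

**Remark 3** (Several Chains). For mixtures over $q$ chains, add the spaces $W_m$ of the different chains and apply the last step of the proof within each chain. After enlarging $a$ and the penalty, all upper bounds hold with constants depending on $q$. On the unit sphere, the even and the odd powers of $\langle x,x'\rangle$ form two chains. So the results also cover all normalized dot product kernels with nonnegative coefficients.

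### 4.2. Results for the Expected Risk

In this subsection $x_1,\dots,x_N$ are independent with law $\rho_X$, and $f=(f_\rho(x_i))_i$. We first reduce the problem to finding one good candidate.

**Proposition 2.** *For either estimator, and any candidate $g$ chosen as a function of $x_1,\dots,x_N$,*
$$\mathbb E\|f_{\mathbf z}-f_\rho\|_\rho^2\le\frac CN\,\mathbb E\big(|g-f|^2+J(g)\big).$$

*Proof.* Consider the experiment in which all $N$ points have outputs and all $N$ bits are fair. Condition on the inputs. Write $\varepsilon=y-f$ and $\langle v,w\rangle_\delta=\sum_i\delta_iv_iw_i$, with seminorm $|\cdot|_\delta$. Let $[h]$ denote the coordinatewise truncation of $h$ to $[-1,1]$.

The $k$-th list has at most $N^{5k}$ dictionaries, each with at most $N^4$ vectors. So there are at most $N^{8k+5q}$ candidates with integer coefficients, a given $k$, and $|c|_1=q$. It follows that $\sum e^{-J(h')}\le1$, where the sum is over all integer candidates $h'$. Taking suprema over these, define
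$$Z_1=\sup_{h'}\Big\{\tfrac12\langle\varepsilon,h'-f\rangle_\delta-\tfrac18|h'-f|_\delta^2-J(h')\Big\},$$
$$Z_2=\sup_{h'}\Big\{\tfrac1{16}\big|[h']-f\big|^2-\tfrac14\big|[h']-f\big|_\delta^2-J(h')\Big\}.$$
Hoeffding's lemma gives $\mathbb Ee^{Z_1}\le1$. The inequality $(1+e^{-u})/2\le e^{-u/4}$ for $u\in[0,1]$, applied to $u=([h']_i-f_i)^2/4$, gives $\mathbb Ee^{Z_2}\le1$. Hence $\mathbb EZ_1\le0$ and $\mathbb EZ_2\le0$.

Given any candidate $h$, round its coefficients independently and without bias to adjacent integers. With $\mathbb E'$ denoting expectation over the rounding, the resulting $h'$ satisfies
$$\mathbb E'h'=h,\qquad\mathbb E'J(h')=J(h),\qquad\mathbb E'|h'-h|^2\le k+|c|_1\le J(h).$$
Averaging the inequalities that define $Z_1$ and $Z_2$, we get for every $h$
$$2\langle\varepsilon,h-f\rangle_\delta\le\tfrac12|h-f|_\delta^2+\tfrac92J(h)+4Z_1,\tag{12}$$
$$\big|[h]-f\big|^2\le2\,\mathbb E'\big|[h']-f\big|^2+2J(h)\le8|h-f|_\delta^2+42J(h)+32Z_2.\tag{13}$$
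The minimality of $\hat g$ in (6), together with (12), yields
$$\tfrac12|\hat g-f|_\delta^2+\tfrac72J(\hat g)\le|g-f|_\delta^2+8J(g)+4Z_1-2\langle\varepsilon,g-f\rangle_\delta.$$
Multiply by $16$, use (13) and take expectations. This gives, conditionally on the inputs,
$$\mathbb E\big|[\hat g]-f\big|^2\le8|g-f|^2+128J(g).$$

Finally, let $i$ be an independent uniform index. The actual prediction error is distributed as $[\hat g]_i-f_i$ conditioned on $\delta_i=0$. Its second moment is therefore at most $(2/N)\,\mathbb E|[\hat g]-f|^2$. □

Now fix $K\in\mathbb K$ and $\lambda\in[1/n,1]$, and drop the subscript $K$ from $\mathcal A$ and $\mathcal S$. Let $B$ be as in (4). For $\nu\ge1/n$ put
$$k(\nu)=\min\big\{N,\lceil C_0(\log N)^5(1+d_B(\nu))\rceil\big\}.$$
Write $k=k(\lambda)$, $P=P_k$ and $Q=Q_k$. Let $v=(L_K+\lambda)^{-1}f_\rho$, with its pointwise values fixed by $f_\rho=\lambda v+L_Kv$. Inside matrix expressions, a function stands for its vector of values at $x_1,\dots,x_N$.

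**Lemma 2.** *For $\nu\ge1/n$, every fixed $w\in L^2(X,\rho_X)$ and every $u\in\mathbb R^N$,*
$$\mathbb E\,k(\nu)\le CN(\log N)^6\mathcal S(\nu),\tag{14}$$
$$\mathbb E\,w^\top(B+\nu)w\le3N\langle w,(L_K+\nu)w\rangle_\rho,\tag{15}$$
$$\mathbb E\,|f-Pf-QBPv|^2\le22N\mathcal A(\lambda),\tag{16}$$
$$\sum_t\theta_t|QG_tu|\le\sqrt{\lambda\,u^\top Bu}.\tag{17}$$

*Proof.* Write $K_x=K(x,\cdot)$. The operator $N^{-1}\sum_iK_{x_i}\otimes K_{x_i}$ has the same nonzero eigenvalues as $\widehat K$, and its mean has those of $L_K$. By (11),
$$\mathbb E\,d_B(\nu)\le1+\log\det(I+L_K/\nu).$$
The inequality $\log(1+x)\le\frac{x}{1+x}(1+\log(1+x))$ bounds the last term by $C\mathcal N_K(\nu)\log N$. This proves (14).

Separating the diagonal terms gives $\mathbb E\,w^\top\widehat Kw\le N\langle w,L_Kw\rangle_\rho+\|w\|_\rho^2$. Together with (4) and $N\nu\ge1$, this proves (15).

For (16), let $\zeta=L_Kv-N^{-1}\sum_iv(x_i)K_{x_i}\in\mathcal H_K$. By independence, $\mathbb E\|\zeta\|_K^2\le\|v\|_\rho^2/N$. The evaluation map $E:\mathcal H_K\to\mathbb R^N$ satisfies $EE^*=N\widehat K$, and $\|Q\widehat KQ\|\le2\lambda$ by (4) and (10). Therefore
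$$\mathbb E|Q\zeta|^2\le2\lambda\|v\|_\rho^2=2\mathcal A(\lambda)/\lambda\le2N\mathcal A(\lambda).$$
Since $f=\lambda v+\widehat Kv+\zeta$, we have
$$f-Pf-QBPv=\lambda Qv+Q(\widehat K-B)v+QBQv+Q\zeta.$$
Each of the first three terms has norm at most $\lambda|v|$, and $\lambda^2\,\mathbb E|v|^2=N\mathcal A(\lambda)$. This proves (16).

Finally, $|QG_tu|^2\le\|QG_tQ\|\,u^\top G_tu$. So (17) follows from the Cauchy–Schwarz inequality and (10). □

By (16), the target is close to a vector of $V_k$ plus a convex combination of the vectors $QG_tPv$. By (17), these vectors are short on average. The two estimators represent this combination in different ways.

**Theorem 2.** *Under Assumption 1, the full estimator satisfies (7) for every distribution on $X\times[-1,1]$.*

*Proof.* We have $\|L_Kv\|_K^2=\langle v,L_Kv\rangle_\rho\le1/(4\lambda)$. Hence $\sup_x|v(x)|\le n(1+\sqrt n/2)$ and $|v|\le2N^2$. Round the coordinates of $Pv$ in the basis $(e_i)$ to the nearest integers. This gives an admissible $u\in V_k$ with $|u-Pv|^2\le k$.

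Take the candidate $g=Pf+\sum_t\theta_tQG_tu$. By (16) and $\|B\|\le1$,
$$\mathbb E|g-f|^2\le44N\mathcal A(\lambda)+2\,\mathbb Ek.$$
Writing $u=v-Qv+(u-Pv)$ and using (10), we get
$$u^\top Bu\le3\big(v^\top(B+\lambda)v+k\big).$$
Moreover, $\lambda\langle v,(L_K+\lambda)v\rangle_\rho=\langle\lambda v,f_\rho\rangle_\rho\le\mathcal A(\lambda)^{1/2}$. By (17), (15) and Jensen's inequality,
$$\mathbb E|c|_1\le3\sqrt N\,\mathcal A(\lambda)^{1/4}+2\,\mathbb Ek.$$
Proposition 2 and (14) now bound the risk by
$$C\Big(\mathcal A(\lambda)+(\log n)^7\mathcal S(\lambda)+\frac{\log n}{\sqrt n}\,\mathcal A(\lambda)^{1/4}\Big).$$
By Young's inequality, the last term is at most $\mathcal A(\lambda)+(\log^2n/n)^{2/3}$. □

**Theorem 3.** *Under Assumption 1, the convex estimator satisfies (8) for every distribution on $X\times[-1,1]$.*

*Proof.* Take $g=Pf+QBPv$. In view of Proposition 2, (14) and (16), it remains to represent $QBPv$ with small $|c|_1$.

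If $u\in V_l$, then $QG_tu$ lies in the span of at most $l$ orthonormal vectors of the dictionary. By (17), $QBu$ therefore has a representation with
$$|c|_1\le\sqrt{\lambda\,l\,u^\top Bu}.\tag{18}$$
We split $Pv$ into pieces to which this bound applies well.

Let $\nu_j=2^j\lambda$ for $0\le j\le q$, where $\nu_q\in[1,2)$. Then $v=\sum_jv_j$, with
$$v_j=\nu_j(L_K+\nu_j)^{-1}(L_K+2\nu_j)^{-1}f_\rho\quad(j<q),\qquad v_q=(L_K+\nu_q)^{-1}f_\rho.$$
Since $\|L_K\|\le1$, spectral calculus gives
$$\langle v_j,(L_K+\nu_j)v_j\rangle_\rho\le2\mathcal A(\nu_j)/\nu_j.\tag{19}$$
Put $k_j=k(\nu_j)$, so that $k=k_0\ge\dots\ge k_q$. Define
$$u_{jj}=P_{k_j}v_j,\qquad u_{ij}=(P_{k_i}-P_{k_{i+1}})v_j\quad(i<j).$$
Then $Pv=\sum_{i\le j}u_{ij}$ and $u_{ij}\in V_{k_i}$. We claim that
$$k_i\,u_{ij}^\top Bu_{ij}\le4k_j\,v_j^\top(B+\nu_j)v_j.\tag{20}$$

For $i=j$, write $u_{jj}=v_j-Q_{k_j}v_j$ and use (10) at level $\nu_j$. For $i<j$, the vector $u_{ij}$ is orthogonal to $V_{k_{i+1}}$, so (10) gives $u_{ij}^\top Bu_{ij}\le2\nu_i|v_j|^2$. The function $\nu(1+d_B(\nu))$ is nondecreasing, whence $\nu_ik_i\le2\nu_jk_j$. This proves (20).

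Apply (18) to each $u_{ij}$ and add the representations. The Cauchy–Schwarz inequality, with (14), (15), (19) and (20), yields
$$\mathbb E|c|_1\le C(q+1)^2N(\log N)^3\max_j\sqrt{\frac{\lambda}{\nu_j}\,\mathcal S(\nu_j)\mathcal A(\nu_j)}.$$
Since $q+1\le C\log n$, Proposition 2 gives (8). □

**Corollary 1.** *Let $2r+b\ge1$ and $s=\min\{r,(1+b)/2\}$. The convex estimator satisfies*
$$\sup_{\rho\in\mathcal P(r,b)}\mathbb E\|f_{\mathbf z}-f_\rho\|_\rho^2\le C_{R,D}\,(\log n)^7\,n^{-\frac{2s}{2s+b}}.$$

*Proof.* Take $K$ as in (3). Since $s\le\min\{r,1\}$, for $\nu\le2$ we have $\mathcal A(\nu)\le R^2\nu^{2s}$ and $\mathcal S(\nu)\le CD\nu^{-b}/n$. Since $2s-b-1\le0$, the supremum in (8) is at most $C_{R,D}(\lambda^{2s-b}/n)^{1/2}$. Choose $\lambda=n^{-1/(2s+b)}$, which is at least $1/n$. □

### 4.3. Lower Bounds

We now take $X=\mathbb R$ and let $\mathbb K$ be the set of radial kernels. Embedding the line gives the same bounds in every dimension.

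Let $x_0=0$ and $x_j=\Delta^j$ for $j=1,\dots,m$, with $\Delta$ large. Let $\rho_X$ give mass $p_j=p\le1/8$ to $x_j$ for $j\ge1$, and mass $p_0=1-mp\ge1/2$ to $x_0$.

**Lemma 3.** *Let $f_0>f_1>\dots>f_m>0$. For all sufficiently large $\Delta$, the function $f(x_j)=f_j$ is an eigenfunction of $L_K$, with eigenvalue at least $1/3$, for some radial kernel $K$.*

*Proof.* For $k=0,\dots,m$, let $L_k$ be the integral operator of the Gaussian with parameter $t=\Delta^{-2k-1}$. As $\Delta\to\infty$, this kernel tends to $1$ on pairs of points in $\{x_0,\dots,x_k\}$, and to $0$ on all other pairs of distinct points. In the limit, $L_kf(x_j)$ equals $F_k=\sum_{i\le k}p_if_i$ if $j\le k$, and $pf_j$ if $j>k$.

Consider the square linear system $\sum_k\theta_kL_kf=f$. With $T_j=\sum_{k<j}\theta_k$, its limit is
$$\sum_{k\ge j}\theta_kF_k=f_j(1-pT_j),\qquad j=0,\dots,m.$$
Set $f_{m+1}=0$. Subtracting consecutive equations gives the equivalent recursion
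$$\theta_j(F_j-pf_{j+1})=(f_j-f_{j+1})(1-pT_j).$$
Here $F_j-pf_{j+1}\ge3f_0/8$, so the solution is unique and the limiting system is nonsingular. By induction,
$$0<\theta_j\le\frac{8(f_j-f_{j+1})}{3f_0},\qquad T_{j+1}\le\frac83.$$
By continuity, for large $\Delta$ the actual system has a positive solution with $\sum_k\theta_k\le3$. Normalizing these weights gives $K$. □

We use Assouad's lemma [22] in the following form. Suppose that $y=\pm1$ has regression function $f_\omega=h+\sum_{j\le m}\omega_j\varphi_j$, with $\omega\in\{\pm1\}^m$ and $|f_\omega|\le1/2$. Suppose that the $\varphi_j$ are orthogonal and $\|\varphi_j\|_\rho^2=\alpha^2\le1/(16n)$. Then the laws of the sample for neighboring $\omega$ have Kullback–Leibler divergence at most $16n\alpha^2/3\le1/3$. Every estimator therefore has risk at least $m\alpha^2/4$ for some $\omega$.

**Theorem 4.** *Let $\mathbb K$ be the set of radial kernels on $\mathbb R$, let $2r+b\ge1$, and put $s=\min\{r,(1+b)/2\}$. There is $c>0$, depending on $r,b,R$, such that for all large $n$*
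$$\inf_{f_{\mathbf z}}\ \sup_{\rho\in\mathcal P(r,b)}\mathbb E\|f_{\mathbf z}-f_\rho\|_\rho^2\ge c\,n^{-\frac{2s}{2s+b}}.$$
*This holds even if the estimator is given $\rho_X$.*

*Proof.* Take $p=n^{-1/(2s+b)}$ and $m=\lfloor p^{-b}/2\rfloor$, so that $np\ge1$. For any radial $K$, the matrix of $L_K$ in the basis of normalized indicators has diagonal $(p_j)$. By concavity of $\mu\mapsto\mu/(\mu+\lambda)$, for $\lambda\le1$,
$$\mathcal N_K(\lambda)\le\sum_j\frac{p_j}{p_j+\lambda}\le1+m(p/\lambda)^b\le2\lambda^{-b}.$$
So the capacity condition holds for every $K$.

Let $\varphi_j=\kappa(np)^{-1/2}\mathbf 1_{\{x_j\}}$, where $\kappa\le1/8$ is a small constant. Assouad's lemma gives the lower bound $\kappa^2m/(4n)$, which is of the required order. It remains to choose $h$ so that every $f_\omega$ satisfies the source condition.

*Case 1: $r\le(1+b)/2$.* Take $h=0$, and a Gaussian so narrow that $L_K\succeq p/2$. Then
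$$\|L_K^{-r}f_\omega\|_\rho^2\le4p^{-2r}\kappa^2m/n\le2\kappa^2.$$

*Case 2: $r>(1+b)/2$.* Now $(np)^{-1/2}=p^b\le1/(2m)$. Take $h(x_j)=4\kappa(1-j/(2m))$. Each $f_\omega$ is positive, strictly decreasing and bounded by $4\kappa$. Choose $\Delta$ so large that Lemma 3 applies to all $2^m$ of them. Each $f_\omega$ then equals $L_K^ru$ for some radial $K$, with $\|u\|_\rho\le4\kappa\,3^r$.

In both cases (3) holds when $\kappa$ is small enough. □

**Remark 4** (Sharpness of the Remainder). For $b<1$, the infimum in (7) is at most of order $(\log n)^7n^{-2/(2+b)}$ on $\mathcal P(1,b)$. Theorem 4 gives the polynomially larger lower bound $n^{-(1+b)/(1+2b)}$. Letting $b$ approach $1$, we see that no estimator satisfies (7) with a remainder $n^{-2/3-\epsilon}$, $\epsilon>0$, even if the infimum is multiplied by $n^{o(1)}$. The marginals used here spread over many scales, and we make no claim of saturation for more regular ones.

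**Remark 5** (Families Without Structure). Without Assumption 1, regularity beyond $r=1/2$ may be of no use at all. Let $x$ be uniform on $\{\pm1\}^m$, with $m=\lceil n^{b/(1+b)}\rceil$, and put $\eta^2=m^{1-1/b}$. The kernels
$$K_\omega(x,x')=\frac1{4m}\sum_{j\le m}(1+\eta\omega_jx_j)(1+\eta\omega_jx'_j)$$
lie in the convex hull of $2m$ kernels of rank one. The argument above gives $\mathcal N_{K_\omega}(\lambda)\le2\lambda^{-b}$. The function $1+(\eta/m)\sum_j\omega_jx_j$ is an eigenfunction of $L_{K_\omega}$ with eigenvalue $(1+\eta^2/m)/4$. Assouad's lemma, applied to small multiples of these functions, gives the lower bound $c\,n^{-1/(1+b)}$ for every $r$.

## 5. Kernel Choice by the Regularization Functional

The criterion of [16] selects the kernel and the estimator by solving
$$\min_{K\in\mathbb K'}\ \min_{f\in\mathcal H_K}\Big\{\frac1n\sum_{i=1}^n(y_i-f(x_i))^2+\lambda\|f\|_K^2\Big\}.\tag{21}$$
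A fixed point in the sense of [11] is a particular data-dependent choice of $\lambda$ in (21). We show that, for the radial kernels, no such choice attains the rates of Example 3 when $r>1/2$, whether or not a fixed point exists.

**Theorem 5.** *Let $\mathbb K'$ be a convex set of kernels on $\mathbb R$, bounded by $1$, that contains the Gaussians $K_t$ for all $t\ge0$. There are distributions $\rho_n$ and a constant $c>0$ such that, for large $n$:*

1. *The regression function is an eigenfunction of a Gaussian kernel with eigenvalue at least $1/2$, and the convex estimator has risk $O((\log n)^7/n)$.*
2. *With probability tending to one, for all $\lambda>0$, every solution $\hat f$ of (21) satisfies $\|\hat f-f_{\rho_n}\|_{\rho_n}^2\ge c\,n^{-1/2}$.*

*Proof.* Let $p=10^{-6}n^{-1/2}$ and let $m\in[\sqrt n,2\sqrt n]$ be even. Put mass $p$ at $0$. Put mass $(1-p)/m$ at each of $m$ distinct *outer* atoms, half of them near $1$ and half near $-1$. Let $K$ be the Gaussian with $K(0,1)=3/4$. Let $f$ be the leading eigenfunction of $L_K$, normalized by $f(0)=1/2$, and let $y=\pm1$ have regression function $f$.

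If the outer atoms are collapsed onto $\pm1$, then $L_K$ has rank three and $f$ takes a common value $h_n$ at $\pm1$. As $n\to\infty$, the leading eigenvalue tends to $(1+(3/4)^4)/2$, and $h_n$ tends to $(1+(3/4)^4)/3<0.44$. For large $n$ we can therefore place the outer atoms so close to $\pm1$ that the eigenvalue is at least $1/2$, that $\mathcal N_K(1/n)\le4$, and that $|f-h_n|\le1/n$ on them. Then $\mathcal A_K(\nu)\le\nu^2$, and (8) with $\lambda=1/n$ proves the first claim.

For the second claim, let $\Omega(g)=\inf_{K\in\mathbb K'}\|g\|_K$. By convexity of $\mathbb K'$ and the formula for the norm of a sum of kernels [1], $\Omega$ is a norm. Also $\Omega(g)\ge|g(0)|$. Write $\langle\cdot,\cdot\rangle_n$ for the empirical inner product and put $\tau=\lambda\Omega(\hat f)$. Optimality of $\hat f$ along the segment towards $g$ gives
$$\langle y-\hat f,\,g-\hat f\rangle_n\le\tau\big(\Omega(g)-\Omega(\hat f)\big).\tag{22}$$

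Let $\bar\varepsilon$ be the function whose value at each atom is the average noise there. Let $\chi$ be the indicator of the outer atoms. By the Chernoff and Chebyshev inequalities, with probability tending to one every empirical frequency is within a factor two of its mean, and
$$\frac m{2n}\le\|\chi\bar\varepsilon\|_n^2\le\|\bar\varepsilon\|_n^2\le\frac{2m}n.$$
On this event, suppose that $\|\hat f-f\|_n\le\sqrt p/100$. Then $\Omega(\hat f)\ge\hat f(0)\ge0.48$. The averaged residual $w=\bar\varepsilon+f-\hat f$ satisfies
$$\|\chi w\|_n\ge\tfrac12\sqrt{m/n},\qquad\|w\|_n\le2\sqrt{m/n}.$$

In (22), take $g=\hat f+\sum_aw(a)K_t(a,\cdot)$, where the sum is over the outer atoms, and let $t\to\infty$. We obtain
$$\|\chi w\|_n^2\le\tau\Big(\sum_aw(a)^2\Big)^{1/2}\le2\tau\sqrt m\,\|\chi w\|_n.$$
Hence $\tau\ge1/(4\sqrt n)$.

Next take the constant function $g=h_n$. It satisfies $\Omega(g)\le0.44$ and $\|\hat f-g\|_n\le\sqrt p$. By (22),
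$$\frac{0.01}{\sqrt n}\le0.04\,\tau\le\langle w,\hat f-g\rangle_n\le2\sqrt{mp/n}<\frac{0.003}{\sqrt n},$$
which is impossible. Therefore $\|\hat f-f\|_{\rho_n}^2\ge\frac12\|\hat f-f\|_n^2\ge p/20000$. □
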